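# A Necessary and Sufficient Design Condition for Posterior Consistency in Tensor Regression of Categorical Panel Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how unbalanced a panel may be before the Bayesian tensor regression model of Xiong, Fu, and Ray loses posterior consistency. The numbers of experiments, predictors, and categories are fixed. The existing theorem requires every combination of predictors to receive a fixed fraction of the $T$ observations. It is shown that counts growing faster than $\log T$ suffice, even for adaptively chosen covariates. For a nonrandom design and a model with at least one time lag, consistency holds at every positive tensor if and only if $M_*/\log T\to\infty$, where $M_*$ is the count of the rarest covariate combination. The exact uniform contraction rate, over tensors bounded away from zero, is then $(\log T/M_*)^{1/2}$. Without time lags, and for Dirichlet parameter $\alpha\ge1$, the second largest count replaces $T$. When the counts are either $T^{1-o(1)}$ or proportional to $\log T$, every positive tensor has a finite critical constant separating consistency from inconsistency. This constant is evaluated in closed form for a family of interaction models. A simple modification of the prior removes the logarithmic requirement.**

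***Index Terms*— Conditional tensor factorization, contraction rate, learning coefficient, panel data, posterior consistency, unbalanced design.**

## I. Introduction

PANEL data are seldom balanced. A plant is observed for long periods under nominal conditions and only briefly under extreme ones, and an exogenous variable may take some of its values rarely. A parsimonious Bayesian model lets the well-observed conditions inform the others. This paper asks when such sharing overrides the evidence from the rare conditions, even though that evidence grows without bound.

Yang and Dunson [2] introduced conditional tensor factorization and obtained near-parametric rates for independent identically distributed (IID) predictors. Sarkar and Dunson [3] proved consistency for ergodic Markov chains of higher order. Xiong, Fu, and Ray [1] extended the model to panel data and proved consistency in probability under three conditions on the accumulated Kullback–Leibler information [1, Th. 7]. The hypotheses of both [1] and [3] make all combinations of predictors occur with frequencies of the same order.

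Unbalanced designs are better understood in regular models. Lai and Wei [4] proved consistency of least squares when the smallest eigenvalue of the information dominates the logarithm of the largest. Du, Nair, and Janson [5] proved a Bernstein–von Mises theorem under that condition. For bandits, they showed that it suffices for all counts to diverge, provided that the prior has a bounded continuous density. The prior of [1] has no density, because it charges models of many dimensions. Such priors belong to singular learning theory [6]. In that framework, Jin [7] showed that, among parameters that fit equally well, the posterior selects those with the smallest local learning coefficient. The present paper measures how much contrary evidence is needed to overturn this selection.

The contributions relative to [1] and to the above work are as follows.

1) A finite-sample bound for arbitrary designs, which contains [1, Th. 7] and lowers its linear requirement on the counts to a superlogarithmic one (Theorem 4).
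2) For nonrandom designs, with at least one lag or with $\alpha\ge1$, a necessary and sufficient condition for consistency at all positive tensors, together with the exact uniform rate (Theorem 7). In contrast to [5], divergence of all counts is not enough.
3) A sharp threshold for every positive tensor when the rare counts are proportional to $\log T$ and the others are $T^{1-o(1)}$ (Theorem 10), with a closed form in a special family (Theorem 11).

The basic sufficiency argument follows familiar lines [8]. The main new points are the converse, the role of the second largest count, and the thresholds.

The paper has seven sections. Section II describes the model and derives basic estimates. Section III characterizes consistency. Section IV treats the critical regime, and Section V gives a numerical example. Section VI presents two cases in which diverging counts suffice. Section VII concludes the paper.

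## II. Model Development From Panel Data

This section recalls the model of [1] and establishes the properties of the data and of the prior that are used later.

### A. Regression Model and Sampling Design

There are $K$ experiments. In the $k$th, a response $y_t^{(k)}\in\{1,\dots,C_0\}$ is observed for $t=1,\dots,T_k$. Its predictor $z_t^{(k)}$ has $q\ge1$ coordinates. The first $D\ge0$ are time lags of the response, with given initial values. The others are external (i.e., exogenous or spatial) variables. Coordinate $j$ has $C_j$ categories, and $C_0,\dots,C_q\ge2$. The $m$ elements of $\mathcal Z=\prod_{j=1}^q\{1,\dots,C_j\}$ are called *cells*. Limits are taken along a sequence of length vectors indexed by $T=\sum_kT_k\to\infty$.

Let $\Delta$ be the simplex of response distributions. It has dimension $d=C_0-1$ and carries the $\ell_1$ norm $|\cdot|$. A conditional probability tensor is an element $P$ of $\mathcal P=\Delta^{\mathcal Z}$, with rows $P_z=P(\cdot|z)$, and $\|P-P'\|=\sum_z|P_z-P'_z|$. Let $\mathcal P_\eta$ be the set of tensors whose entries are all at least $\eta$. A tensor is *positive* if it belongs to $\mathcal P_\eta$ for some $\eta>0$.

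The only standing assumption concerns a filtration for which $z_t^{(k)}$ is $\mathcal F_{t-1}$-measurable and $y_t^{(k)}$ is $\mathcal F_t$-measurable. The true law $p_0$ satisfies

$$p_0\big(y_t^{(k)}=y\mid\mathcal F_{t-1}\big)=P_0\big(y\mid z_t^{(k)}\big).\tag{1}$$

Thus the experiments may be mutually dependent, and the external variables may react to past responses.

A design is *fixed* if the lengths and the external variables are nonrandom. A *level* $e$ is a joint value of the external variables. For a fixed design, $M_e$ is the number of observations at level $e$, and $M_*=\min_eM_e$. If there are no external variables, there is a single level.

Let $n_z$ be the number of observations in cell $z$, and let $\hat P_z$ be their empirical distribution (uniform if $n_z=0$). The two largest counts are $N_1\ge N_2$, attained at distinct cells $\zeta_1,\zeta_2$. The smallest count is $N_*$. The symbols $c,C,A$ denote positive constants that may change between occurrences and never depend on $T$ or on the data.

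*Lemma 1:* Suppose that (1) holds.

1) There is a finite random variable $R$, tight uniformly over all processes satisfying (1), such that almost surely
$$n_z|\hat P_z-P_{0,z}|^2\le R\log\log(n_z+16)\quad\text{for all }z\text{ and }T.$$
2) Let the design be fixed, and let $P_0\in\mathcal P_\eta$ or $D=0$. Then $p_0(n_z<cM_e)\le Ce^{-cM_e}$ for every cell $z$ at level $e$. If $M_*\to\infty$, then $\max_zn_z|\hat P_z-P_{0,z}|^2=O_p(1)$. Both assertions are uniform in $P_0$.

*Proof:* Fix $k,z,y$. Let $S_i$ be the sum of $\mathbf 1\{y_t^{(k)}=y\}-P_0(y|z)$ over the first $i$ visits of experiment $k$ to $z$, with zero increments after the last visit. The visits are predictable, so $S_i$ is a martingale. The maximal Azuma–Hoeffding inequality gives

$$p_0\Big(\max_{i\le2^l}S_i^2>2^{l-1}\big(x+2\log(l+1)\big)\Big)\le\frac{2e^{-x}}{(l+1)^2}.$$

A union bound over $l\ge0$ and $k,z,y$, followed by the Cauchy–Schwarz inequality over $k$, proves part 1.

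If $D=0$, then $n_z=M_e$. If $D\ge1$, some experiment is at level $e$ at no fewer than $M_e/(KD)-1$ times $t>D$ that are congruent modulo $D$. At each such time, the lags equal those of $z$ with probability at least $\eta^D$ given $\mathcal F_{t-D-1}$. The corresponding events for the earlier selected times belong to $\mathcal F_{t-D-1}$. Hence $n_z$ stochastically dominates a binomial variable, which gives the exponential bound.

Finally, $n_z(\hat P_z(y)-P_0(y|z))$ is a sum of $K$ martingales and has second moment at most $KM_e$. This proves the last assertion. □

### B. Conditional Tensor Factorization Prior

The prior $\Pi$ of [1] is the law of

$$P_z=\sum_{s_1=1}^{k_1}\cdots\sum_{s_q=1}^{k_q}\tilde\lambda_{s_1,\dots,s_q}\prod_{j=1}^q\omega^{(j)}_{s_j}(z_j).\tag{2}$$

Every rank vector with $1\le k_j\le C_j$ has positive probability. The vectors $\omega^{(j)}(i)$ are independent with symmetric Dirichlet laws $\mathbf{Dir}(\beta_j)$. The core vectors $\tilde\lambda_s$ are drawn from a Pitman–Yor process with base measure $\mathbf{Dir}(\alpha)$. The values used in [1] are $\alpha=1$ and $\beta_j=1/C_j$. Unless stated otherwise, any $\alpha,\beta_j>0$ are allowed here.

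Conditioning on the ranks and on the pattern of ties in the core expresses $\Pi$ as a finite mixture of *components*. Every pattern has positive probability. On a component,

$$P_z=\sum_lw_l(z)\lambda_l,\tag{3}$$

where the distinct *atoms* $\lambda_l$, at most $m$ in number, are IID $\mathbf{Dir}(\alpha)$. The weights $w_l(z)$ are nonzero polynomials in $\omega$ that sum to one. The *constant component* has all $k_j=1$. The *saturated component* has all $k_j=C_j$ and no ties.

If $f$ is a nonconstant polynomial, the subset of a convex body on which $|f|\le s$ has volume at most $Cs^{1/\deg f}$ [9]. The parameter density of a component belongs to $L^r$ for some $r>1$. By Hölder's inequality, every nonzero polynomial $f$ in the free parameters of a component therefore satisfies

$$\mathrm E|f|^{-\kappa}<\infty\quad\text{for all small }\kappa>0.\tag{4}$$

A tensor *ignores* predictor $j$ if $P_z$ does not vary with $z_j$. Let $\mathcal U$ be the set of tensors that ignore no predictor.

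*Lemma 2:* The prior has the following properties.

1) If $\alpha\ge1$, every row $P_z$ has a bounded density.
2) $\Pi$-almost every tensor in $\mathcal U$ has pairwise distinct rows.
3) There are $\kappa>0$ and $p\in\Delta$ with positive entries such that the measure
$$\nu(B)=\sum_{z\ne z'}\int_{\mathcal U}\mathbf 1\{P_z\in B\}\,|P_z-P_{z'}|^{-\kappa}\,d\Pi$$
satisfies $\nu\{r:|r-p|\le s\}\le Cs^d$ for all $s>0$.

*Proof:* Given $\omega$, some weight in (3) is at least $1/m$. Its atom has a bounded density when $\alpha\ge1$. Conditioning on the other atoms proves part 1.

Suppose that $P_z-P_{z'}$ vanishes identically on a component, and choose $j$ with $z_j\neq z'_j$. The vector $\omega^{(j)}(z_j)$ does not occur in $P_{z'}$. Hence the multiaffine function in (2) does not depend on its $j$th weight vector, and every tensor of that component ignores predictor $j$.

On each remaining component, every difference of two rows has a nonzero polynomial coordinate. This proves part 2 and, by (4), shows that $\nu$ is finite for small $\kappa$. The Hardy–Littlewood maximal function of a finite measure is finite almost everywhere, which proves part 3. □

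### C. Posterior Distribution

As in [1], the posterior given the data $\mathcal D_T$ is formed from the partial likelihood $\prod_{k,t}P(y_t^{(k)}|z_t^{(k)})$. Dividing this likelihood by its maximum gives

$$\Pi(B|\mathcal D_T)=\frac{G(B)}{G(\mathcal P)},\qquad G(B)=\int_BL\,d\Pi,\qquad L(P)=e^{-\sum_zn_z\mathrm{KL}(\hat P_z\|P_z)}.$$

Consistency at $P_0$ means that $\Pi(\|P-P_0\|>\epsilon\,|\,\mathcal D_T)\to0$ for every $\epsilon>0$. The Pinsker and chi-square bounds

$$\tfrac12|r-r'|^2\le\mathrm{KL}(r\|r')\le|r-r'|^2/\min_yr'(y)\tag{5}$$

are used throughout.

*Lemma 3:* The following bounds hold for all data sets.

1) For $P\in\mathcal P$ and $0<h\le1/2$, the prior probability that $P'\ge(1-h)^{q+1}P$ entrywise is at least $ch^A$. Consequently, $G(\mathcal P)\ge c(2+N_1)^{-A}$.
2) If all entries of $\hat P_{\zeta_1}$ are at least $\eta$, then $G(\mathcal P)\ge c_\eta N_1^{-d/2}(2+N_2)^{-A}$.

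*Proof:* Use the saturated component, whose atoms are indexed by the cells. Require that $\omega_i^{(j)}(i)\ge1-h$ for all $i,j$, and that $\lambda_z\ge(1-h)P_z$ for all $z$. These events are independent and imply the stated inequality.

Each event of the first kind has probability at least $ch^{(C_j-1)\beta_j}$. Each event of the second kind contains the vectors $(1-h)P_z+hu$ with $u\in\Delta$ and $\min_yu(y)\ge1/(2C_0)$. This set has volume $ch^d$, and the density on it is at least $ch^{C_0\alpha}$. For $P=\hat P$, all the divergences in $L$ are at most $2(q+1)h$. Taking $h=1/(2+N_1)$ completes part 1.

For part 2, take $P=\hat P$ and $h=\eta/(4q(1+N_2))$, and omit the requirement on $\lambda_{\zeta_1}$. The cells other than $\zeta_1$ then contribute a factor of at least $c$ to $L$. Given all the other parameters,

$$P'_{\zeta_1}=W\lambda_{\zeta_1}+(1-W)v,\qquad W\ge1-\eta/4,\quad v\in\Delta.$$

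Every $r$ with $|r-\hat P_{\zeta_1}|\le\eta/2$ arises from a value of $\lambda_{\zeta_1}$ whose entries are at least $\eta/4$. The conditional density of $P'_{\zeta_1}$ at $r$ is therefore at least $c_\eta$. Integration over $|r-\hat P_{\zeta_1}|\le\eta/(2\sqrt{N_1})$, together with (5), finishes the proof. □

## III. Posterior Consistency

This section first gives a bound that holds for every design, and then shows that it is exact for fixed designs.

### A. Sufficiency for Arbitrary Designs

*Theorem 4:* Let (1) hold with any $P_0\in\mathcal P$, let $R$ be as in Lemma 1, and put $N=N_1$. Almost surely, for all $T$ with $N_*\ge1$,

$$\Pi\Big(\|P-P_0\|^2>C(1+R)\frac{\log(2+N)}{N_*}\,\Big|\,\mathcal D_T\Big)\le\frac1{2+N}.\tag{6}$$

If $\alpha\ge1$, then (6) also holds with $N=N_2$ and $C=C_\eta$ whenever all entries of $\hat P_{\zeta_1}$ are at least $\eta$.

In particular, the posterior is consistent almost surely on the event $\{N_*/\log T\to\infty\}$. It is consistent in probability if $N_*/\log T\to\infty$ in probability.

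*Proof:* Let $Q=\sum_zn_z|P_z-\hat P_z|^2$. By (5), $L\le e^{-Q/2}$, so that

$$\int e^{Q/4}L\,d\Pi\le\int e^{-N_1|P_{\zeta_1}-\hat P_{\zeta_1}|^2/4}\,d\Pi.$$

The right side is at most one. If $\alpha\ge1$, it is at most $CN_1^{-d/2}$ by Lemma 2. In either case of the theorem, Lemma 3 bounds the posterior mean of $e^{Q/4}$ by $C(2+N)^A$. Markov's inequality gives

$$\Pi\big(Q>C\log(2+N)\,|\,\mathcal D_T\big)\le1/(2+N).$$

Since $n^{-1}\log\log(n+16)$ is decreasing, Lemma 1 yields

$$\|P-P_0\|^2\le\frac{2mQ+2m^2R\log\log(N_*+16)}{N_*}.$$

As $N_*\le N$, (6) follows. The last assertions follow from $T/m\le N_1\le T$. □

*Remark 5:* Theorem 4 contains [1, Th. 7]. Let $n_z^{(k)}$ be the counts of experiment $k$. The first condition of [1, Assumption 5] requires $\sum_zn_z^{(k)}\mathrm{KL}(P_{0,z}\|P_z)$ to have the same order of growth for all $P\ne P_0$. Apply it to tensors that differ from $P_0$ in a single row. It follows that all the counts have the same order, so that $N_*\ge cT$ with probability tending to one. The other two conditions of that assumption are not needed.

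### B. Necessary and Sufficient Condition

The converse rests on the following deterministic inequality.

*Lemma 6:* Let $p$ and $\kappa$ be as in Lemma 2, and put $V=\max_zn_z|\hat P_z-p|^2$. For every data set with $N_2\ge1$,

$$\Pi(\mathcal U|\mathcal D_T)\le Ce^{CV}N_2^{-\kappa/2}.$$

*Proof:* On the constant component, restrict the atom to $|\lambda-p|\le\min_yp(y)/(2\sqrt{N_1})$. By (5), $n_z\mathrm{KL}(\hat P_z\|\lambda)\le C(V+1)$ for every $z$. Hence

$$G(\mathcal P)\ge cN_1^{-d/2}e^{-CV}.\tag{7}$$

For any $P$, one has $n_z|P_z-\hat P_z|^2\ge n_z|P_z-p|^2/2-V$. Keeping only the cells $\zeta_1,\zeta_2$ and using $N_1\ge N_2$ gives

$$L(P)\le\exp\Big(V-\frac{N_1}8|P_{\zeta_1}-p|^2-\frac{N_2}{16}|P_{\zeta_1}-P_{\zeta_2}|^2\Big).$$

Since $e^{-x}\le Cx^{-\kappa/2}$ for $x>0$, parts 2 and 3 of Lemma 2 imply

$$G(\mathcal U)\le Ce^VN_2^{-\kappa/2}\int e^{-N_1|r-p|^2/8}\,\nu(dr)\le Ce^VN_2^{-\kappa/2}N_1^{-d/2}.$$

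Division by (7) proves the claim. □

For a fixed design, let $M^\sharp=T$ if $D\ge1$, and let $M^\sharp$ be the second largest of the counts $M_e$ if $D=0$. Define

$$\epsilon_T=\min\Big\{1,\sqrt{\log(2+M^\sharp)/M_*}\Big\}.$$

In the next theorem, consistency at $P_0$ means consistency in probability for every process that has the given design and satisfies (1).

*Theorem 7:* Let the design be fixed, and suppose that $D\ge1$ or $\alpha\ge1$.

1) The posterior is consistent at every positive $P_0$ if and only if $\epsilon_T\to0$. In that case, the convergence is almost sure.
2) If $\epsilon_T\to0$, then $\epsilon_T$ is the exact uniform rate. For every $\eta>0$ and every $B_T\to\infty$,
$$\sup_{P_0\in\mathcal P_\eta}\mathrm E\,\Pi\big(\|P-P_0\|>B_T\epsilon_T\,|\,\mathcal D_T\big)\to0.$$
Moreover, there are $\eta,\gamma>0$ and true tensors $P_{0,T}\in\mathcal P_\eta$ under which
$$\mathrm E\,\Pi\big(\|P-P_{0,T}\|<\gamma\epsilon_T\,|\,\mathcal D_T\big)\to0.$$
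3) If $M_*\to\infty$ but $\epsilon_T\not\to0$, there is a positive $P_0\in\mathcal U$ under which $\Pi(\mathcal U|\mathcal D_T)\to0$ in probability along a subsequence.
4) If $D=0$ and $C_0\ge3$, the posterior is consistent at every $P_0\in\mathcal P$, including those with zero entries, if and only if $M_*/\log T\to\infty$.

*Proof:* The proof has four steps.

*Step 1 (upper bounds).* Let $\epsilon_T\to0$, so that $M_*\to\infty$, and let $P_0\in\mathcal P_\eta$.

If $D\ge1$, then $\sum_Te^{-cM_*}<\infty$. By Lemma 1, $N_*\ge cM_*$ holds eventually almost surely, and with probability tending to one uniformly in $P_0$. Apply (6) with $N=N_1\le T$.

If $D=0$, then $N_*=M_*$ and $N_2=M^\sharp$. In the same two senses, the entries of $\hat P_{\zeta_1}$ are at least $\eta/2$. Apply (6) with $N=N_2$.

Since $R$ is uniformly tight, this proves sufficiency in part 1 and the first claim of part 2.

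*Step 2 (lower bounds when $M_*\to\infty$).* Let $z^\circ$ be a cell at a rarest level, and let $p$ be as in Lemma 2. Let the true tensor have row $p'\neq p$ at $z^\circ$ and row $p$ elsewhere, where $|p'-p|\le\gamma\epsilon_T$ and $\gamma\le\min_yp(y)$. Its entries are at least $\min_yp(y)/2$. A tensor outside $\mathcal U$ has the same row at $z^\circ$ and at some other cell. Its distance from the truth is therefore at least $|p'-p|$.

By Lemma 1 and $n_{z^\circ}\le M_*$,

$$V\le O_p(1)+2\gamma^2\log(2+M^\sharp).$$

Also, $N_2\ge cM^\sharp$ with probability tending to one. This is immediate for $D=0$. For $D\ge1$, it holds because the most frequent level contains at least two cells. Since $M^\sharp\to\infty$, Lemma 6 gives

$$\Pi(\mathcal U|\mathcal D_T)\le O_p(1)\,(2+M^\sharp)^{2C\gamma^2-\kappa/2}\to0$$

in probability, provided that $\gamma$ is small.

The choice $|p'-p|=\gamma\epsilon_T$ completes part 2. If $\epsilon_T\not\to0$, pass to a subsequence on which $\epsilon_T\ge\epsilon_0>0$ and $z^\circ$ is fixed. The choice $|p'-p|=\gamma\epsilon_0$ then proves part 3, and hence inconsistency.

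*Step 3 (bounded counts).* If $M_*\not\to\infty$, some level has $M_e\le B$ along a subsequence. Take independent experiments and two tensors in $\mathcal P_\eta$ that differ only in one cell at that level. The likelihood ratio of the two data laws lies in $[\eta^B,\eta^{-B}]$. The posterior therefore cannot be consistent at both tensors. This completes part 1.

*Step 4 (part 4).* Here $\alpha\ge1$, and sufficiency follows from Theorem 4. For necessity, Step 3 leaves only the case of a subsequence with $M_*\to\infty$, $M_*\le B\log T$, and a fixed rarest cell $z^\circ$.

Use a true tensor as in Step 2, but with $p=(0,1/d,\dots,1/d)$, $p'(1)=0$, and $|p'-p|=\gamma$. This is possible because $d\ge2$. The first category never occurs. With $V$ defined from this $p$, one has $V\le O_p(1)+2\gamma^2B\log T$.

For $r\in\Delta$, let $\bar r$ be its conditional distribution on $\{2,\dots,C_0\}$. Then

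$$\mathrm{KL}(\hat P_z\|r)=-\log(1-r(1))+\mathrm{KL}(\hat P_z\|\bar r).$$

For an atom, $\lambda(1)\sim\mathbf{Beta}(\alpha,d\alpha)$ is independent of $\bar\lambda\sim\mathbf{Dir}(\alpha)$. Restricting the constant component to $\lambda(1)\le1/(T+1)$ and arguing as in (7) gives

$$G(\mathcal P)\ge cT^{-\alpha-(d-1)/2}e^{-CV}.$$

Now consider a component with at least two atoms. Given $\omega$ and the first entries of the atoms, $\bar P_{\zeta_1}$ is a convex combination of the independent vectors $\bar\lambda_l$. It has a bounded density, as in Lemma 2. The contribution of the component to $G$ is thus at most

$$CT^{-(d-1)/2}\,\mathrm E\,e^{-N_1\sum_lw_l\lambda_l(1)}\le CT^{-(d-1)/2}\,\mathrm E\prod_l\min\{1,(Tw_l)^{-\alpha}\},$$

where $w_l=w_l(\zeta_1)$. The largest weight gives a factor of at most $CT^{-\alpha}$. Another weight gives at most $(T\min_lw_l)^{-\kappa}$ for any $0<\kappa\le\alpha$. By (4), the contribution is at most $CT^{-\alpha-(d-1)/2-\kappa}$ for small $\kappa$.

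Components with one atom produce only constant tensors. Hence the nonconstant tensors have posterior probability at most $Ce^{CV}T^{-\kappa}$, which tends to zero in probability for small $\gamma$. The truth is not constant, so consistency fails. □

*Remark 8:* Suppose that $D\ge1$, that all external variables are spatial, and that there is one experiment for each level. Then consistency at all positive tensors is equivalent to

$$\min_kT_k\big/\log\max_kT_k\to\infty.$$

This has the form of the Lai–Wei condition [4], and here it is necessary for every such design and every choice of hyperparameters. In particular, lengthening some experiments can destroy consistency. For balanced designs, the logarithm in part 2 is an instance of the known loss of uniformity under consistent model selection [10].

## IV. Critical Sampling Regime

This section fixes a positive tensor $P_0$ and finds the constant in front of $\log T$ at which its consistency is lost. The design may be adaptive.

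### A. Threshold for a General Tensor

Let $H$ be a nonempty proper subset of $\mathcal Z$. Let $v_z>0$, for $z\notin H$, be weights that sum to one, and let $0<\tau<\infty$. The critical regime is the event

$$\frac{\log n_z}{\log T}\to1\quad(z\in H),\qquad\frac{n_z}{\log T}\to\tau v_z\quad(z\notin H).\tag{8}$$

Define

$$\chi(P)=\sum_{z\in H}|P_z-P_{0,z}|,\qquad\mathcal K(P)=\sum_{z\notin H}v_z\mathrm{KL}(P_{0,z}\|P_z).$$

The set $\mathcal A=\{\chi=0\}$ consists of the tensors that are correct on the frequent cells. The next lemma adapts the local learning coefficient [6], [7] to the present prior by the standard method.

*Lemma 9:* For $P\in\mathcal A$ and all sufficiently small $\rho>0$, the limit

$$\Lambda(P)=\lim_{\delta\downarrow0}\frac{\log\Pi\big(P':\|P'-P\|<\rho,\ \chi(P')\le\delta\big)}{\log\delta}$$

exists, is finite, and does not depend on $\rho$. Moreover, $\Lambda\ge\Lambda(P)$ on a neighborhood of $P$ in $\mathcal A$.

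*Proof:* Hironaka's theorem [11], [6, Ch. 2] is used in the following form. For finitely many nonzero polynomials on $\mathbb R^n$, there are an analytic manifold $X$ and a proper analytic map $g:X\to\mathbb R^n$ that is a diffeomorphism over the set where none of the polynomials vanishes. Each point of $X$ is the center of a coordinate cube on which the pulled-back polynomials and the Jacobian of $g$ are monomials times functions bounded away from zero and infinity.

Fix a component, with parameter polytope $\Theta$. Apply the theorem to the entries of the Dirichlet vectors and to $\sum_{z\in H}\|P'_z-P_{0,z}\|_2^2$. Let $X_P$ be the compact set of points of $g^{-1}(\Theta)$ that represent $P$.

In the cube around $x\in X_P$, each open orthant is mapped either into $\Theta$ or into its complement. On an orthant of the first kind, the pulled-back density is comparable to $\prod_i|u_i|^{b_i-1}$, where $b_i>0$ by integrability. The function $\chi$ is comparable to $\prod_i|u_i|^{e_i}$, where the $e_i\ge0$ are not all zero. In every subcube centered at $x$, the set $\{\chi\le\delta\}$ therefore has mass $\delta^{\Lambda_x+o(1)}$, where $\Lambda_x=\min_ib_i/e_i$. Put $\Lambda_x=\infty$ if there is no orthant of the first kind.

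Cover $X_P$ by finitely many such cubes. For small $\rho$, the preimage in $g^{-1}(\Theta)$ of the $\rho$-ball around $P$ lies in their union, by compactness. It also contains a relative neighborhood of each center. The limit thus exists and equals the least $\Lambda_x$ over the centers and the components. It is finite by part 1 of Lemma 3.

The last assertion holds because the $\rho$-ball contains a small ball around each of its points. □

*Theorem 10:* Let (1) hold with a positive $P_0$. The number

$$\tau^*=\sup_{P\in\mathcal A\setminus\{P_0\}}\frac{(\Lambda(P_0)-\Lambda(P))_+}{2\,\mathcal K(P)}$$

is finite, and the following statements hold almost surely on the event (8).

1) If $\tau>\tau^*$, the posterior is consistent at $P_0$.
2) If $\tau<\tau^*$, the posterior probability of some neighborhood of $P_0$ tends to zero.

*Proof:* By Lemma 9, the numerator vanishes near $P_0$. Elsewhere it is at most $\Lambda(P_0)$, while $\mathcal K$ is bounded below by (5). Hence $\tau^*<\infty$.

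Put $\Phi=\Lambda/2+\tau\mathcal K$ on $\mathcal A$, and $\Phi=\infty$ elsewhere. If $\Phi(P)<\infty$, then $P$ is positive. Consider the tensors $P'$ with $\|P'-P\|<\rho$ and $\chi(P')\le T^{-1/2}$. Their prior mass is $T^{-\Lambda(P)/2+o(1)}$. By Lemma 1 and (5), the cells in $H$ contribute $O(\log\log T)$ to $-\log L(P')$. The other cells contribute $(\tau\mathcal K(P')+o(1))\log T$, uniformly in $P'$. Letting $\rho\downarrow0$ and optimizing over $P$ gives

$$\liminf\frac{\log G(\mathcal P)}{\log T}\ge-\inf\Phi.\tag{9}$$

Next, for every $P\in\mathcal P$ and every finite $\varphi<\Phi(P)$, there is a neighborhood $U$ of $P$ such that

$$\limsup\frac{\log G(U)}{\log T}\le-\varphi.\tag{10}$$

To see this, fix $0<s<1/2$. For $z\in H$, Lemma 1 gives $|\hat P_z-P_{0,z}|\le T^{-1/2+o(1)}$. By (5), $L\le\exp(-T^s)$ on $\{\chi>T^{s-1/2}\}$ for large $T$. This proves (10) when $P\notin\mathcal A$.

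When $P\in\mathcal A$, the remainder of a small ball $U$ has prior mass $T^{-(1/2-s)\Lambda(P)+o(1)}$. Let $k'<\mathcal K(P)$ be finite. Since KL is jointly lower semicontinuous and $\hat P\to P_0$, a small enough $U$ satisfies $\sup_UL\le T^{-\tau k'}$ eventually. Suitable choices of $s$ and $k'$ give (10).

By (9) and (10), every $P$ with $\Phi(P)>\inf\Phi$ has a neighborhood whose posterior probability tends to zero. If $\tau<\tau^*$, this applies to $P_0$. If $\tau>\tau^*$, it applies to every $P\ne P_0$, because $\Phi(P)-\Phi(P_0)\ge(\tau-\tau^*)\mathcal K(P)>0$ on $\mathcal A\setminus\{P_0\}$. Compactness of $\mathcal P$ then gives consistency. □

### B. Closed Form for a Rare Interaction

Suppose that the response distribution changes only at one rarely observed combination of several predictors. As in overfitted mixtures [12], the answer is governed by the Dirichlet parameters of the weights.

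*Theorem 11:* Let $S\subset\{1,\dots,q\}$ have at least two elements, let $\alpha\ge1$, and let $\beta_j\le1$ for $j\in S$. Fix a cell $z^\circ$, and let $H=\{z:z_j\ne z_j^\circ\text{ for some }j\in S\}$. Let $P_0$ have row $p$ on $H$ and row $p'\ne p$ off $H$, where $p,p'\in\Delta$ are any vectors with positive entries. Then

$$\tau^*=\frac{\sum_{j\in S}(C_j-1)\beta_j}{2\,\mathrm{KL}(p'\|p)}.\tag{11}$$

If $\tau<\tau^*$, then almost surely on the event (8) the posterior concentrates at the tensor $P^c$ whose rows all equal $p$.

*Proof:* Let $B$ be the numerator in (11). It will be shown that

$$\Lambda(P^c)=d,\qquad\Lambda(P_0)\le d+B,\qquad\Lambda\ge d+B\ \text{ on }\mathcal A\setminus\{P^c\}.\tag{12}$$

These relations give (11). They also make $P^c$ the unique minimizer of $\Phi$ when $\tau<\tau^*$, so that the last assertion follows from (9) and (10).

The constant component gives $\Lambda(P^c)\le d$, and part 1 of Lemma 2 gives the reverse inequality.

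For the second relation, take $k_j=2$ for $j\in S$ and $k_j=1$ otherwise. Tie all core vectors except the one with $s_j=2$ for all $j\in S$. Then

$$P'_z=\lambda_1+(\lambda_2-\lambda_1)\prod_{j\in S}\omega_2^{(j)}(z_j).$$

Require that $|\lambda_1-p|\le c\delta$, and that $\omega_2^{(j)}(i)\le c\delta$ for $j\in S$ and $i\ne z_j^\circ$. Keep $\lambda_2$ in a small fixed neighborhood of $p'$, and each $\omega_2^{(j)}(z_j^\circ)$ in a small fixed neighborhood of one. This event has probability of order $\delta^{d+B}$. On it, $\|P'-P_0\|<\rho$ and $\chi(P')\le\delta$.

For the third relation, let $P\in\mathcal A\setminus\{P^c\}$. Choose a cell $x\notin H$ and a category $y$ with $|P(y|x)-p(y)|=3\epsilon>0$. Put $F(z)=P'(y|z)-P'(y|x)$. If $\|P'-P\|<\epsilon$ and $\chi(P')\le\delta\le\epsilon/2$, then

$$|F(z)|\ge\epsilon\quad\text{and}\quad|F(z)-F(z')|\le\delta\qquad(z,z'\in H).\tag{13}$$

Fix a component. The event (13) involves the atoms only through the differences $\lambda_l-\lambda_1$. Each row equals $\lambda_1$ plus a function of these differences and of $\omega$. The atoms have a bounded joint density. Integrating over $\lambda_1$ the constraint $|P'_z-p|\le\delta$, for one $z\in H$, therefore gives a factor $C\delta^d$. It remains to show that (13) has probability at most $\delta^{B-o(1)}$ over $\omega$, uniformly in the differences.

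If $k_j=1$ for some $j\in S$, then (13) is impossible. Otherwise, condition on $\omega^{(j)}(x_j)$ for all $j$. For $j\in S$ and $i\ne x_j$, introduce polar coordinates

$$\omega^{(j)}(i)=\omega^{(j)}(x_j)+s_{ji}u_{ji},\qquad0\le s_{ji}\le2,\quad\|u_{ji}\|_2=1.$$

Given $(j,i)$, choose $j'\in S\setminus\{j\}$ and $i'\ne x_{j'}$, and write $s=s_{ji}$ and $s'=s_{j'i'}$. Starting from $x$, change coordinate $j$ to $i$, or coordinate $j'$ to $i'$, or both. The three resulting cells lie in $H$. By multiaffinity, the values of $F$ there are

$$as,\qquad a's',\qquad as+a's'+bss',$$

where $a,a',b$ are bounded and do not depend on any radial coordinate.

By (13), $|a's'|\ge\epsilon$ and $|s'(a'+bs)|\le\delta$. Thus $s'\ge c\epsilon$ and $|bss'|\ge\epsilon/2$, and the latter gives $|b|\ge\epsilon/8$. It follows that $|s+a'/b|\le C\delta$. Hence, given the directions, every $s_{ji}$ is confined to an interval of length $C\delta$.

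Let $f_j$ be the density of $\mathbf{Dir}(\beta_j)$ on $k_j$ categories, extended by zero. By independence, the probability of (13) is at most the product, over all pairs $(j,i)$, of

$$\int\sup_{|I|\le C\delta}\int_If_j\big(\omega^{(j)}(x_j)+su\big)\,s^{k_j-2}\,ds\,du\ \le\ C\delta^{1-1/r}\|f_j\|_{L^r}.$$

The inequality follows from Hölder's inequality, applied first in $s$ and then in $u$. The norm is finite when $r>1$ and $r(1-\beta_j)<1$. Letting $1-1/r$ increase to $\beta_j$ in each factor gives the exponent $B$ and proves (12). □

## V. Numerical Example

This section evaluates (11) for the dimensions of the combustor model in [1], which has a ternary response, eight lags, and two spatial variables with 4 and 19 categories. The hyperparameters are $\alpha=1$ and $\beta_j=1/C_j$.

Consider a hypothetical panel with one experiment for each of the 76 levels. In 75 experiments, the length is of order $T$ and the responses are IID uniform. In the last one, the length is asymptotic to $\tau\log T$ and the responses are IID with distribution $(0.4,0.3,0.3)$. The strong law of large numbers gives (8), and

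$$\tau^*=\frac{3/4+18/19}{2(0.4\log1.2+0.6\log0.9)}\approx87.4.$$

For $\tau=88$, the posterior converges almost surely to the true tensor. For $\tau=87$, it converges almost surely to the tensor in which no predictor has any effect. In both cases, the empirical tensor $\hat P$ converges to the truth.

## VI. Consistency Without the Logarithmic Condition

This section shows that $N_*\to\infty$ suffices for generic tensors, and that it suffices for all tensors after a change of the prior.

### A. Generic Tensors

*Proposition 12:* There is a closed Lebesgue-null set $\mathcal N\subset\mathcal P$, depending only on $C_0,\dots,C_q$, with the following property. If (1) holds with $P_0\notin\mathcal N$, the posterior is consistent almost surely on the event $\{N_*\to\infty\}$.

*Proof:* Consider the polynomial map from the parameters of a component to the rows $P_H=(P_z)_{z\in H}$, restricted to a relatively open face of the parameter polytope. Its set of critical values is semialgebraic and, by Sard's theorem, null. The closure of that set is therefore null. Let $\mathcal N$ consist of the tensors that are not positive, together with those for which $P_H$ lies in such a closure for some component, face, and nonempty $H\subset\mathcal Z$.

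Let $P_0\notin\mathcal N$. Near a parameter that represents $P_{0,H}$, use coordinates $(u,v)$, where $u$ lists the entries that vanish at that parameter and $v$ runs along its face. The prior density is at most $C\prod_iu_i^{a_i-1}$ with $a_i>0$, and the derivative of $P_H$ in $v$ is surjective. A change of variables in $v$, followed by a compactness argument, shows that $P_H$ has a bounded prior density near $P_{0,H}$.

On the saturated component with $\omega$ near the identity, $P$ is a linear function of the atoms that is close to the identity map. Hence $\Pi$ dominates a multiple of Lebesgue measure near $P_0$. Since $\hat P\to P_0$, eventually $G(\mathcal P)\ge c\prod_zn_z^{-d/2}$.

Order the cells so that $n_{(1)}\ge\dots\ge n_{(m)}$. For small $\epsilon$, let $B_i$ be the set of tensors for which the $i$th cell is the first one with $|P_z-P_{0,z}|>\epsilon$. The density bound and (5) give, eventually,

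$$G(B_i)\le Ce^{-n_{(i)}\epsilon^2/8}\prod_{l<i}n_{(l)}^{-d/2}.$$

Therefore, $\Pi(B_i|\mathcal D_T)\le Cn_{(i)}^{md/2}e^{-n_{(i)}\epsilon^2/8}\to0$. □

Although $\mathcal N$ is null, Theorem 11 shows that it contains sparse tensors of the kind for which the model was designed.

### B. A Modified Prior

Fix $0<\xi<1$. Draw a tensor from $\Pi$ and replace each row, independently with probability $\xi$, by a fresh $\mathbf{Dir}(\alpha)$ vector. Let $\Pi^\xi$ be the resulting prior. This is the robust exchangeability device of [13], applied to the rows.

*Proposition 13:* For every data set, every cell $z$, and every $x>0$,

$$\Pi^\xi\big(n_z|P_z-\hat P_z|^2>C\log(2+n_z)+2x\,\big|\,\mathcal D_T\big)\le e^{-x}/\xi.$$

Hence, under (1), this posterior is consistent at every $P_0\in\mathcal P$, almost surely on the event $\{N_*\to\infty\}$.

*Proof:* Write $L=L_zL_{-z}$, where $L_z$ is the factor of cell $z$, and put $G_{-z}=\int L_{-z}\,d\Pi^\xi$. By (5),

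$$\int e^{n_z|P_z-\hat P_z|^2/2}L\,d\Pi^\xi\le G_{-z}.$$

Restrict the evidence to the event that row $z$ is replaced by a vector that is entrywise at least $(1-h)\hat P_z$, where $h=1/(2+n_z)$. As in Lemma 3, this gives $\int L\,d\Pi^\xi\ge c\,\xi(2+n_z)^{-A}G_{-z}$. Markov's inequality proves the bound, and Lemma 1 gives consistency. □

## VII. Conclusion and Future Work

For fixed designs with at least one lag, the tensor regression posterior is consistent at all positive tensors exactly when the count of the rarest level dominates $\log T$. The same ratio determines the uniform contraction rate. In the critical regime (8), consistency is decided by comparing the Kullback–Leibler evidence of the rare cells with a difference of learning coefficients.

The following topics remain open.

1) The behavior at $\tau=\tau^*$, and closed forms of $\tau^*$ beyond Theorem 11.
2) The exact condition for models without lags when $\alpha<1$, and part 4 of Theorem 7 for a binary response.
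3) The corresponding thresholds when the numbers of experiments and predictors grow with $T$.
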